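# Tractable Likelihood Does Not Imply Efficient Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

The negative log-likelihood of a generative model is routinely read as a code length. For autoregressive models, normalizing flows, variational autoencoders and diffusion models, efficient coding algorithms justify this reading. Does every model with an efficient sampler and a tractable likelihood have such a code? In complexity theory this question goes back to Goldberg and Sipser. Counterexamples were known only relative to an oracle or conditionally on a random reference string.

We give a counterexample that uses neither. It is a distribution on $n$ bits with entropy at most $n^{\epsilon}$, exactly computable likelihood, and an exact sampler running in expected polynomial time. Every polynomial-size lossless code needs about $n^{1-\epsilon}$ bits or more for it. The same bound holds for the log-loss of every polynomial-size autoregressive model and for the negative evidence lower bound of every polynomial-size variational model, whichever decoder is used. We assume the decisional linear assumption, indistinguishability obfuscation, and a nearly maximal circuit lower bound for $\mathsf{UP}\cap\mathsf{coUP}$. We also show that ordinary black-box reductions from cryptographic assumptions cannot give such a result.

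## 1 Introduction

Generative models are usually compared by their negative log-likelihood, reported in bits. Shannon's theorem supplies the interpretation: a model $\mu$ defines a code that spends about $\log(1/\mu(x))$ bits on $x$. That code may take exponential time to run, however. Ho, Lohn and Abbeel (2019) point out that no general principle is known to turn a likelihood into an efficient code, and that each family of models has needed its own algorithm.

**Question:** *If a distribution can be sampled efficiently and its likelihood can be evaluated efficiently, can it be compressed efficiently to a length near its entropy?*

For uniform distributions on sets, this is the problem of compressing samplable sources with a membership test (Goldberg and Sipser, 1991; Trevisan, Vadhan and Zuckerman, 2005). The usual example of an incompressible source of low entropy is the output of a pseudorandom generator. It does not apply here, because evaluating its likelihood would break the generator.

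There is a matching question about representation. A variational autoencoder (VAE) can have a loose evidence lower bound (ELBO) because the posterior of its decoder is hard to represent. Training is free to choose another decoder for the same data, and one may hope that some choice always makes inference easy.

**Question:** *Does every such distribution have some small decoder and some small encoder whose ELBO is nearly optimal?*

We answer both questions negatively, under three assumptions. Two are common in cryptography. The third is a worst-case circuit lower bound, which says that some table of unique, efficiently checkable answers cannot be shortened much.

Incompressibility is normally proved by showing that the data are indistinguishable from data of high entropy. A tractable likelihood rules this out. We show instead that typical samples are indistinguishable from rare samples *in the same support* that contain pieces of a hard table. An efficient code would have to shorten those pieces too.

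## 2 Our Results

**Setup:** Logarithms are to base two. A function is negligible if it is $n^{-\omega(1)}$. We write $\approx$ for indistinguishability by polynomial-size circuits. All hardness assumptions are against circuits.

**Definition 1 (Tractable source).** A *tractable source* is a family of uniform distributions $\mu_n$ on sets $L_n\subseteq\{0,1\}^n$, defined for all large $n$, with two properties. Membership in $L_n$ is decidable in polynomial time, and a randomized algorithm samples exactly from $\mu_n$ in expected polynomial time.

The likelihood $\mu_n(x)=\mathbf 1[x\in L_n]/|L_n|$ is then computed exactly, at every $x$, by a polynomial-size circuit that stores $|L_n|$.

The next definition covers codes and variational bounds together.

**Definition 2 (Certified model).** A *certified model* consists of a distribution $\nu$ on $\{0,1\}^n\cup\{\bot\}$ and a randomized estimator $Z(x)\ge 0$ such that
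$$\mathbb E[Z(x)]\le \nu(x)\qquad\text{for every }x\in\{0,1\}^n.$$
Its *loss* on $\mu_n$ is $\mathbb E[-\log Z(x)]$, where $x\sim\mu_n$. A family of certified models is *efficient* if there are randomized polynomial-size circuits $D$ and $B$ such that:

- the output of $D$ is within $2^{-2n}$ of $\nu$ in total variation;
- for every $x$, there is a coupling under which $|B(x)-\min(1,Z(x))|\le 2^{-2n}$ with probability at least $1-2^{-2n}$.

**Remark 1:** The error terms allow real arithmetic to be carried out at finite precision. The main examples are the following.

- *Lossless codes.* Let $\nu$ be the law of $\mathrm{Dec}(c)$, for a uniform string $c$ whose length is uniform in $\{0,\dots,n\}$. Put $Z(x)=2^{-|\mathrm{Enc}(x)|}/(n+1)$ if $|\mathrm{Enc}(x)|\le n$ and $\mathrm{Dec}(\mathrm{Enc}(x))=x$. Otherwise put $Z(x)=0$.
- *Autoregressive models.* Put $Z(x)=\nu(x)$.
- *Variational models.* Put $Z(x)=p_\theta(x,z)/q_\phi(z\mid x)$ with $z\sim q_\phi(\cdot\mid x)$. The loss is the negative ELBO. This includes hierarchical VAEs, discrete-time diffusion models and dequantized flows. Averaging independent copies of $Z$ gives importance-weighted bounds.

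### 2.1 Lower bounds for codes and certified models

For a group of prime order $p$ with generator $g$, write $[a]=g^a$, entrywise for vectors and matrices.

**Assumption 1 (Decisional linear).** There are groups of prime order $p\ge2^\kappa$, constructible deterministically in time $\mathrm{poly}(\kappa)$, with efficient group operations and an efficient nondegenerate symmetric pairing. Their elements have unique, efficiently recognizable encodings. Let
$$U=\begin{pmatrix}u_1&0\\0&u_2\\1&1\end{pmatrix},\qquad u_1,u_2\text{ uniform in }\mathbb F_p\setminus\{0\}.\tag{1}$$
Then $([U],[Uz])\approx([U],[v])$ for uniform $z\in\mathbb F_p^2$ and $v\in\mathbb F_p^3$.

**Assumption 2 (Obfuscation).** There is a perfectly correct indistinguishability obfuscator for circuits.

**Remark 2:** Appendix A recalls the definition of obfuscation. Jain, Lin and Sahai (2021) construct it from well-studied assumptions. If the groups in Assumption 1 are available only as advice, our results hold with the sampler and membership test taking that advice.

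**Assumption 3 (A hard table).** There are a polynomial-time relation $R$ and a polynomial $\omega$ such that each $y\in\{0,1\}^m$ has exactly one witness $w(y)\in\{0,1\}^{\omega(m)}$ satisfying $R(y,w(y))$. For every $\delta>0$ and all large $m$, computing $y\mapsto w(y)$ requires circuits of size at least $2^{(1-\delta)m}$.

**Remark 3:** Any language in $\mathsf{UP}\cap\mathsf{coUP}$ of circuit complexity $2^{m-o(m)}$ gives such a relation. This is the least standard of our assumptions. A candidate is $w(y)=f^{-1}(y0^{3m})$ for a suitable one-way permutation $f$ on $4m$ bits.

The candidate works when $f$ is a random permutation oracle. Running a circuit with $s\le2^m$ wires on all inputs, and checking its answers, takes at most $2^{2m+1}$ queries. Each new query finds a witness with probability at most $2^{1-3m}$. All $2^m$ witnesses are therefore found with probability at most $(4e\,2^{-2m})^{2^m}$. A union bound over $2^{O(sm)}$ circuits gives $s=\Omega(2^m)$.

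**Theorem 1 (Main, discrete data).** *Under Assumptions 1–3, for every $\epsilon\in(0,1/2)$ there is a tractable source $\mu_n$ with the following properties.*

1. *$|L_n|\le2^{n^\epsilon}$. Moreover, a polynomial-size circuit with at most $n^\epsilon$ random input bits samples $\mu_n$ to total variation error $2^{-n^{\Omega(1)}}$.*
2. *For every efficient family of certified models,*
$$\Pr_{x\sim\mu_n}\left[Z(x)\ge2^{-n^{1-\epsilon}}\right]$$
*is negligible. The loss is at least $n^{1-\epsilon}-2$ for all large $n$.*

**Remark 4:** The competing circuits may depend on $\mu_n$ arbitrarily, so unlimited data and training time do not help. By Remark 1, a polynomial-size code succeeds with at most $n^{1-\epsilon}-\log(n+1)$ bits on only a negligible fraction of the samples.

**Remark 5:** The membership test distinguishes $\mu_n$, with advantage at least $3/4$, from every distribution of min-entropy at least $n^\epsilon+2$. Theorem 1 therefore separates two computational notions of entropy: Yao's, defined by compression, and HILL pseudoentropy, defined by indistinguishability (see Barak, Shaltiel and Wigderson, 2003).

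**Remark 6:** Our sampler is either exact in expected polynomial time, or has negligible error in worst-case polynomial time. Item 2 cannot hold with a sampler that is exact in worst-case polynomial time, since that sampler and the likelihood would themselves form an efficient certified model.

### 2.2 Lower bounds for Gaussian latent-variable models

Identify bits with signs, and fix an inverse-polynomial noise level $\beta\le n^{-\epsilon}$. Let $\xi\sim\mathcal N(0,I_n)$, and let $\psi$ be the density of $(|1+\beta\xi_i|)_{i\le n}$.

For a VAE on $\mathbb R^n$, write $W(x)=p_\theta(x,z)/q_\phi(z\mid x)$ with $z\sim q_\phi(\cdot\mid x)$. Thus $\log W(x)$ is the usual estimate of the ELBO. The VAE induces a model on sign patterns:
$$\nu=\text{the law of }\mathrm{sgn}(x)\text{ for }x\sim p_\theta,\qquad Z(v)=\frac{W(v\odot a)}{\psi(a)},\quad a\sim\psi.\tag{2}$$
We call the VAE efficient if polynomial-size circuits compute (2) to the precision in Definition 2.

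**Theorem 2 (Main, continuous data).** *Under Assumptions 1–3, for every $\epsilon\in(0,1/2)$ there is a polynomial-size threshold network $G$ with at most $n^\epsilon$ inputs such that the law $P$ of $G(z)+\beta\xi$, for standard Gaussian $z$, satisfies:*

1. *$P$ is within negligible total variation distance of a normalized density $f$ that polynomial-size circuits can evaluate.*
2. *Every efficient family of VAEs satisfies*
$$\log W(x)\le\log f(x)-n^{1-\epsilon}+n^\epsilon,$$
*except with negligible probability over $x\sim P$ and the encoder's randomness.*

### 2.3 A barrier to black-box reductions

**Proposition 3.** *Let $L\subseteq\{0,1\}^n$ have at most $2^k$ elements. Let $\mathrm{Enc}:L\to\{0,1\}^{k+\lambda}$ be a random injection and $\mathrm{Dec}$ its inverse, each returning $\bot$ where undefined. There is an efficient stateful simulator, using only membership tests for $L$, such that $q\le2^{\lambda-1}$ queries distinguish it from $(\mathrm{Enc},\mathrm{Dec})$ with advantage at most $q2^{1-\lambda}$.*

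**Remark 7:** Take $\lambda=n^\epsilon$. Suppose a polynomial-time reduction wins a security game when given oracle access to any code of this length for $\mu_n$. It also wins with the simulator in place of the code, so the game was insecure to begin with. Our reduction escapes this barrier because it stores codewords as advice, and Assumption 3 is sensitive to the amount of advice.

## 3 Related Work

On the applied side, arithmetic coding makes autoregressive models into compressors (see Delétang et al., 2024). Bits-back coding does the same for VAEs (Townsend, Bird and Barber, 2019), flows (Ho, Lohn and Abbeel, 2019) and diffusion models (Kingma et al., 2021). Each method uses the structure of its model family. Theorem 1 shows that a sampler and a likelihood cannot replace that structure.

On the theoretical side, Goldberg and Sipser (1991) and Trevisan, Vadhan and Zuckerman (2005) show that a membership test lets one save a logarithmic number of bits on sufficiently sparse sets. Two lower bounds are closest to ours. Wee (2004) constructs an oracle relative to which samplable sources of low pseudoentropy admit essentially no further saving. Hsiao, Lu and Reyzin (2007) use zero-knowledge proofs with a uniqueness property to separate Yao and HILL entropy conditionally on a random reference string. Their guarantee concerns circuits chosen independently of that string. To our knowledge, Theorem 1 is the first such separation for a samplable distribution with neither an oracle nor a reference string. Haitner, Mazor and Silbak (2023) show that incompressibility does imply the weaker property of next-block pseudoentropy. Related encoding problems are studied by Ishai et al. (2010) and Agrikola et al. (2020).

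Among representational lower bounds, Lin et al. (2021) separate autoregressive models from energy-based and latent-variable models. Pareek and Risteski (2021) use one-way permutations to construct a decoder with no small encoder. Their data distribution is a noisy uniform distribution on the hypercube, for which another decoder has an easy posterior. Theorem 2 applies to all decoders. Its proof uses their embedding of a Boolean circuit $C$ as a generator $C(\mathrm{sgn}(z))$, and a dequantization bound of the kind given by Theis, van den Oord and Bethge (2016).

Several other tools are borrowed. The proof of Lemma 1 uses punctured programs (Sahai and Waters, 2014), a position-by-position hybrid as in Hubáček and Wichs (2015), and a simplified form of verifiable obfuscation (Badrinarayanan et al., 2016). The tags of Lemma 2 are the proofs of Groth, Ostrovsky and Sahai (2012), which we count exactly. The hashing step in Lemma 4 is the coding argument of Antunes and Fortnow (2009) and Lu, Oliveira and Zimand (2022). Incompressibility assumptions have been used to remove trusted setup by Bitansky, Kalai and Paneth (2018) and Bitansky and Lin (2018). Proposition 3 is a simulatable attack in the sense of Wichs (2013).

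## 4 Proof Overview

### 4.1 Overview of Theorem 1

A sample consists of a short *key* $Y$, a short *tag* $\tau$ and a long *table* $T$. The proof has three parts.

1. We build keys that can check a table, with every possible key accepting at most one table. An honest key accepts a pseudorandom table. The pair is indistinguishable from one whose table masks any chosen block of the witnesses in Assumption 3.
2. We attach tags so that honestly generated samples make up almost all accepted strings. This turns the acceptance test into an exact likelihood for a distribution that we can sample.
3. We show that a certified model of small loss gives a short description of every block of witnesses. Storing these descriptions contradicts Assumption 3.

Part 1 bounds the entropy, since the key determines the table. It does not yet give a tractable source, because accepted keys need not be honest and we cannot efficiently find their tables.

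Part 2 resolves this by weighting. Each honest choice of coins receives $(p-1)Q$ tags, for an integer $Q$, and every key receives $Q$ further tags. With $p$ large, the honest samples dominate. The two kinds of tags are indistinguishable, so samples carrying hard witnesses remain in the support and still look typical.

In Part 3, the estimator $Z$ serves as a distinguisher. If it is large on typical samples, it is also large on samples carrying hard witnesses. The inequality $\mathbb E Z(x)\le\nu(x)$ then forces the model's sampler to produce those samples with substantial probability. Hashing describes each of them by a short seed.

### 4.2 Overview of Theorem 2

We feed the signs of the latent variables to the sampler of Theorem 1 and add a little noise. Integrating a VAE over each orthant gives a certified model for the discrete source.

## 5 Main ingredients: Theorem 1

Set $\lambda=\lfloor n^{\epsilon/c}\rfloor$, for a constant $c\ge2$ fixed below. Keys and tags have length $\mathrm{poly}(\lambda)$, with polynomials that do not depend on $c$. A table is a tuple $T=(t_1,\dots,t_M)$ of $\lambda$-bit strings, where $M\le n$.

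We index witnesses by integers. Write an integer $1\le y<2^\lambda$ in binary as a leading one followed by an $m$-bit string $y'$. If $\omega(m)\le\lambda$, let $w_y$ be $w(y')$ padded with zeros to length $\lambda$. Otherwise let $w_y=0^\lambda$. The relation $R$ lets us test whether a given string equals $w_y$ in time $\mathrm{poly}(\lambda)$. An *offset* is an integer $0\le a<2^\lambda-M$.

Let $F_K:\{0,1\}^\lambda\to\{0,1\}^\lambda$ be a puncturable pseudorandom function with seed $K$.

### 5.1 Part 1: Keys that determine tables

**Lemma 1 (Keys).** *There are a circuit $S:\{0,1\}^s\to\{0,1\}^k$, constructible in time $\mathrm{poly}(\lambda)$, and a polynomial-time relation "$T$ matches $Y$" such that:*

- *(a) Every $Y\in\{0,1\}^k$ has at most one matching table.*
- *(b) For every $\sigma$, the key $S(\sigma)$ has a matching table $T(\sigma)$, computable from $\sigma$ in polynomial time.*
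- *(c) For every offset $a$ there is a distribution $\mathcal H_a\approx(S(\sigma),T(\sigma))$, where $\sigma$ is uniform. Every pair $(Y,T)$ in its support satisfies, for some seed $K$,*
$$t_i=w_{a+i}\oplus F_K(i)\qquad(1\le i\le M).\tag{3}$$

The proof is in Appendix B.

### 5.2 Part 2: Making the likelihood exact

Use the group of Assumption 1 with $\kappa=k+2\lambda$, so that $p\ge2^{k+2\lambda}$.

**Lemma 2 (Tags).** *There are tags of length $\mathrm{poly}(\lambda)$, each either regular or degenerate, a polynomial-time relation "$\tau$ is accepted for $Y$", and a positive integer $Q$ such that:*

- *(a) Every regular tag accepted for $Y$ determines a string $\sigma$ with $S(\sigma)=Y$. Each $\sigma$ is determined by exactly $(p-1)Q$ regular tags accepted for $S(\sigma)$.*
- *(b) For every $Y\in\{0,1\}^k$, exactly $Q$ degenerate tags are accepted.*
- *(c) Efficient algorithms $\mathrm{Tag}(\sigma)$ and $\mathrm{Sim}(Y)$ sample uniformly from the sets in (a) and (b), respectively. They use $\mathrm{poly}(\lambda)$ uniform elements of $\mathbb F_p$ or $\mathbb F_p\setminus\{0\}$.*
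- *(d) $\mathrm{Tag}(\sigma)\approx\mathrm{Sim}(S(\sigma))$ for every $\sigma$.*

Let $h$ be the combined length of a key and a tag. Choose $c$ so that $\lambda^c$ bounds $h$, the length of $K$, and the number of coins needed to sample $(\sigma,\mathrm{Tag}(\sigma))$ to error $2^{-2\lambda}$. Put $M=\lfloor(n-h)/\lambda\rfloor$ and define
$$L_n=\{(Y,\tau,T):\ \tau\text{ is accepted for }Y\text{ and }T\text{ matches }Y\},$$
padded with zeros to length $n$. Let $\mu_n$ be uniform on $L_n$. Let $\mu_{n,a}$ be the law of $(Y,\mathrm{Sim}(Y),T)$ for $(Y,T)\sim\mathcal H_a$.

**Lemma 3 (The source).** *The family $\mu_n$ is a tractable source and satisfies item 1 of Theorem 1. For every offset $a$, we have $\mu_n\approx\mu_{n,a}$.*

Lemmas 2 and 3 are proved in Appendices C and D.

### 5.3 Part 3: Shortening the hard table

**Lemma 4 (Short records).** *Let $\ell=\ell(n)\le n$ be a positive integer. Suppose that $\Pr_{x\sim\mu_n}[Z(x)\ge2^{-\ell}]$ is not negligible for some efficient family of certified models. Then there is a constant $b'$ such that, for infinitely many $n$, one circuit of size $n^{b'}$ has the following property. For every offset $a$, it outputs $(w_{a+1},\dots,w_{a+M})$ on some input, called a record, of length $\ell+n^\epsilon+O(\log n)$.*

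For $\ell=\lceil n^{1-\epsilon}\rceil$, a record uses only $O(n^{-\epsilon/2})$ bits per witness. Once the hard table is polynomially longer than the decoding circuit, this violates Assumption 3. Appendix E gives the details.

**Remark 8:** Lemmas 1–4 apply to any sequence of $\lambda$-bit strings $w_y$ that can be recognized efficiently given $y$. Suppose there is such a sequence whose first $N$ entries cannot be printed in polynomial time from $(1-\delta)N\lambda$ bits of advice, for any $\delta>0$, any polynomial $N(\lambda)$ and all large $\lambda$. Then $n^{1-\epsilon}$ in Theorem 1 improves to $(1-\epsilon)n$. Indeed, a block has $(1-o(1))n$ bits, and the cost of storing the circuit from Lemma 4 is of lower order for a large enough polynomial $N$.

## 6 Main ingredients: Theorem 2

Let $C$ be the sampling circuit from item 1 of Theorem 1. Put $G(z)=C(\mathrm{sgn}(z))$, with the gates of $C$ implemented by thresholds. Define
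$$f(x)=\mu_n(\mathrm{sgn}(x))\,\psi(|x|),$$
where $|x|$ is taken entrywise. This is the density of $v\odot a$ for independent $v\sim\mu_n$ and $a\sim\psi$, so it is normalized. Both factors are efficiently computable.

For a fixed sign vector $v$, the vector $v+\beta\xi$ has the same law as $v\odot(1+\beta\xi)$. The latter equals $v\odot|1+\beta\xi|$ except with probability at most $ne^{-1/(2\beta^2)}$. Together with the sampling error of $C$, this proves item 1.

The pair (2) is a certified model, since
$$\mathbb E Z(v)=\int_{\mathbb R_+^n}\mathbb E W(v\odot a)\,da\le\int_{\mathbb R_+^n}p_\theta(v\odot a)\,da=\nu(v).$$
For $x=v\odot a$ drawn from $f$, we have
$$\log W(x)-\log f(x)=\log Z(v)+\log|L_n|.$$
By Theorem 1 this is at most $-n^{1-\epsilon}+n^\epsilon$, except with negligible probability. Replacing $f$ by $P$ changes that probability negligibly, which proves item 2. ∎

## 7 Conclusion

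Under Assumptions 1–3, a distribution can be easy to sample and to evaluate while every small code, autoregressive model and variational model misses its entropy by a nearly linear number of bits. Changing the decoder cannot always remove the difficulty of inference.

It remains open whether codes can be ruled out for a source with a membership test whose sampler is exact in worst-case polynomial time. It would also be useful to remove obfuscation, and to find natural data distributions with the same gap. Proposition 3 limits the ways in which Assumption 3 could be removed.

## Appendix A. Technical Definitions

We use three primitives, all with security parameter $\lambda$.

**Indistinguishability obfuscation.** This is a polynomial-time randomized algorithm $\mathcal O$ such that $\mathcal O(C;r)$ computes the same function as $C$ for every choice of coins $r$. If $C$ and $C'$ have equal size and compute the same function, then $\mathcal O(C)\approx\mathcal O(C')$.

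**Puncturable pseudorandom functions.** From a random seed $K$ and a point $j$, one can efficiently compute a punctured seed $K\{j\}$. It satisfies $F_{K\{j\}}(i)=F_K(i)$ for all $i\ne j$, and
$$(K\{j\},F_K(j))\approx(K\{j\},u)$$
for an independent uniform $u$. These exist if one-way functions exist (Boneh and Waters, 2013), and hence under Assumption 1. We pad both kinds of seeds to one length and define $F$ to be zero wherever evaluation fails. Thus $F_K(i)$ is a deterministic, efficiently computable function of arbitrary strings $K$ and $i$.

**Non-interactive witness-indistinguishable proofs.** Under Assumption 1, every NP relation has a one-message proof system, without setup, with the following properties (Groth, Ostrovsky and Sahai, 2012). A polynomial-time prover holding a witness always produces an accepted proof. No proof of a false statement is accepted. Proofs of one statement made with two different witnesses are indistinguishable.

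Since $n$ and $\lambda$ are polynomially related, "polynomial" and "negligible" mean the same in either parameter. Distinguishers are non-uniform, so each indistinguishability statement holds with one negligible bound over all values of its parameters, such as $a$, $j$ or $\sigma$. Otherwise, the worst value at each length could be built into a distinguisher. For the same reason, reductions may store the witnesses $w_{a+1},\dots,w_{a+M}$. Circuits sample field elements with exponentially small error, which we absorb into negligible terms.

## Appendix B. Proof of Lemma 1: Keys That Determine Tables

**Checkers.** A *description* is a tuple $\Delta=(K,a,j,i^*,t^*)$. Here $K$ is any string of the seed length, and the other fields have $\lambda$ bits. It defines a circuit $C_\Delta(i,t)$, on two $\lambda$-bit inputs, that applies the first relevant rule:

1. If $i=0$, reject.
2. If $i=i^*$, accept exactly when $t=t^*$.
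3. If $i\le j$, accept exactly when $a+i<2^\lambda$ and $t\oplus F_K(i)=w_{a+i}$. The equality is tested using $R$.
4. Otherwise, accept exactly when $t=F_K(i)$.

Pad all these circuits to one size $\mathrm{poly}(\lambda)$. For every $\Delta$ and $i$, at most one $t$ is accepted.

**Keys.** The randomized algorithm $\mathrm{Key}(\Delta)$ outputs $Y=(O_1,O_2,\pi)$. The circuits $O_1$ and $O_2$ are independent obfuscations of $C_\Delta$. The string $\pi$ is a witness-indistinguishable proof of the NP statement
$$\text{“there exist }b\in\{1,2\},\ \Delta'\text{ and }r\text{ such that }O_b=\mathcal O(C_{\Delta'};r)\text{”},$$
made with the witness for $b=1$. Keys are padded to a fixed length $k$.

A table $T$ *matches* $Y$ if $Y$ parses as such a triple, $\pi$ is accepted, and $O_1(i,t_i)=O_2(i,t_i)=1$ for all $1\le i\le M$.

**Part (a).** If $\pi$ is accepted, then one of $O_1,O_2$ computes some $C_{\Delta'}$, by perfect soundness and perfect correctness. That circuit accepts at most one value at each position.

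**Part (b).** Let $\sigma$ contain the coins for a seed $K$ and for $\mathrm{Key}$. Put $S(\sigma)=\mathrm{Key}(K,0,0,0,0)$. Its matching table is $T(\sigma)=(F_K(1),\dots,F_K(M))$.

**Part (c).** We first show that
$$C_\Delta\equiv C_{\Delta'}\quad\Longrightarrow\quad\mathrm{Key}(\Delta)\approx\mathrm{Key}(\Delta').\tag{4}$$
Let $(\Delta_1,\Delta_2;b)$ denote the key in which $O_1,O_2$ obfuscate $C_{\Delta_1},C_{\Delta_2}$ and the proof uses the witness for $O_b$. Then
$$(\Delta,\Delta;1)\approx(\Delta,\Delta';1)\approx(\Delta,\Delta';2)\approx(\Delta',\Delta';2)\approx(\Delta',\Delta';1).$$
The first and third steps use the security of $\mathcal O$, since the proof does not use the coins of the obfuscation being changed. The other two steps use witness indistinguishability. By non-uniformity and averaging, (4) remains valid for random equivalent pairs $(\Delta,\Delta')$, even when their common table is revealed.

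Fix an offset $a$. For $0\le j\le M$, let $\mathcal H_{a,j}$ be the law of $\mathrm{Key}(K,a,j,0,0)$ together with its table, for a random seed $K$. The entries of that table are $w_{a+i}\oplus F_K(i)$ for $i\le j$ and $F_K(i)$ for $i>j$. By (4),
$$(S(\sigma),T(\sigma))\approx\mathcal H_{a,0}.$$

Now fix $j\ge1$ and $e\in\{0,1\}$. Define
$$t^*=F_K(j)\oplus(e\cdot w_{a+j}),\qquad \Delta^*=(K\{j\},a,j-1,j,t^*).$$
The checker for $\Delta^*$ is equivalent to the checker for $(K,a,j-1+e,0,0)$. Away from position $j$, they use the same rule and the same value of $F$. At position $j$, both accept only $t^*$. By (4), $\mathcal H_{a,j-1+e}$ is indistinguishable from $\mathrm{Key}(\Delta^*)$ together with its table.

This last pair is efficiently computable from $K\{j\}$, $F_K(j)$ and the stored witnesses. We may therefore replace $F_K(j)$ by a uniform string. After the replacement, $t^*$ is uniform and independent of $K\{j\}$, so the distribution is the same for both values of $e$. Hence $\mathcal H_{a,j-1}\approx\mathcal H_{a,j}$.

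There are $M\le n$ such steps. The distribution $\mathcal H_a=\mathcal H_{a,M}$ therefore satisfies (c). ∎

## Appendix C. Proof of Lemma 2: Counting Tags

**Constraints.** Write $S$ with NAND gates, and let $E$ be its number of wires, including inputs. Introduce a variable $b_e\in\mathbb F_p$ for each wire. For a string $Y$, consider the following affine forms:

- $b_e$, for every wire $e$;
- $b_e+b_{e'}+2b_{e''}-2$, for every gate with inputs $e,e'$ and output $e''$;
- $2(b_e-Y_i)$, where $e$ is the $i$-th output wire.

List them as $A_j(b)=\sum_eA_{je}b_e+A_{j0}$ for $1\le j\le J$. Call $b$ a *solution* if $A_j(b)\in\{0,1\}$ for every $j$.

Since $p\ge5$, the three kinds of constraints say that the wires are Boolean, the gates are evaluated correctly, and the output is $Y$. Solutions are therefore in bijection with $S^{-1}(Y)$.

**Tags.** A tag is a tuple
$$\tau=\big([U],[v],([c_e])_{e\le E},([\Pi_j])_{j\le J}\big),$$
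where $U$ has the form (1) with $u_1u_2\ne0$, the vectors $v,c_e$ lie in $\mathbb F_p^3$, and $\Pi_j\in\mathbb F_p^{3\times2}$. Put
$$d_j=\sum_eA_{je}c_e+A_{j0}v,\qquad \mathrm{sym}(X)=X+X^\top.$$
The tag is *accepted for $Y$* if
$$\mathrm{sym}\big(d_j(d_j-v)^\top\big)=\mathrm{sym}\big(U\Pi_j^\top\big)\qquad\text{for all }j.\tag{5}$$
Group operations compute $[d_j]$, and the pairing checks each entry of (5).

Let $\varphi=(-1/u_1,-1/u_2,1)^\top$. The column space of $U$ is the kernel of $\varphi^\top$. Put $\alpha=\varphi^\top v$. The tag is *regular* if $\alpha\ne0$ and *degenerate* otherwise.

**A linear map.** Consider the map $\Pi\mapsto\mathrm{sym}(U\Pi^\top)$. Its image consists of the symmetric matrices $X$ with $\varphi^\top X\varphi=0$. To see this, change basis so that the columns of $U$ are the first two coordinate vectors. Then $U\Pi^\top$ ranges over all matrices with zero third row. Since $p$ is odd, their symmetrizations are exactly the symmetric matrices with zero $(3,3)$ entry.

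The image has dimension five, so the kernel has dimension one. It is spanned by $U\Omega$, where
$$\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Consequently, the $j$-th equation in (5) has exactly $p$ solutions $\Pi_j$ if
$$(\varphi^\top d_j)(\varphi^\top d_j-\alpha)=0,\tag{6}$$
and none otherwise.

**Parts (a) and (b).** Put $\gamma_e=\varphi^\top c_e$, so that $\varphi^\top d_j=\sum_eA_{je}\gamma_e+A_{j0}\alpha$.

- If $\alpha\ne0$, then (6) holds for all $j$ exactly when $\gamma/\alpha$ is a solution. This solution determines $\sigma$.
- If $\alpha=0$, the forms for individual wires force $\gamma=0$. Conversely, $\gamma=0$ satisfies (6) for all $j$, whatever $Y$ is.

Fix $\alpha$ and an admissible $\gamma$. There are $(p-1)^2$ choices of $U$. Given $U$, there are $p^2$ choices of $v$ and $p^{2E}$ choices of the vectors $c_e$. Given these, there are $p^J$ choices of the matrices $\Pi_j$. Thus (a) and (b) hold with
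$$Q=(p-1)^2p^{2+2E+J}.$$

**Part (c).** Define a procedure $\mathrm{Prove}(\sigma,[U],[v])$ as follows. Let $b$ be the wire values of $S$ on $\sigma$. Choose uniform $r_e\in\mathbb F_p^2$ and set $c_e=b_ev+Ur_e$. Then
$$d_j=A_j(b)v+U\rho_j,\qquad\rho_j=\sum_eA_{je}r_e.$$
Choose uniform $\zeta_j\in\mathbb F_p$ and set
$$\Pi_j=\zeta_jU\Omega+\begin{cases}(d_j-v)\rho_j^\top&\text{if }A_j(b)=0,\\ d_j\rho_j^\top&\text{if }A_j(b)=1.\end{cases}$$
In the first case $d_j=U\rho_j$, and in the second $d_j-v=U\rho_j$. Equation (5) holds in both cases. The encodings of all outputs can be computed from $[U]$, $[v]$ and known scalars.

Each $c_e$ is uniform subject to $\varphi^\top c_e=\alpha b_e$, and each $\Pi_j$ is uniform among its $p$ solutions. Let $\mathrm{Tag}(\sigma)$ run this procedure with uniform $U$ and with $v=Uz+(0,0,\alpha)^\top$, for uniform $z$ and uniform $\alpha\ne0$. Its output is uniform on the set in (a).

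The algorithm $\mathrm{Sim}(Y)$ chooses uniform $U,z,r_e,\zeta_j$ and sets $v=Uz$ and $c_e=Ur_e$. Now $d_j=U\rho_j$ with $\rho_j=\sum_eA_{je}r_e+A_{j0}z$. It sets $\Pi_j=(d_j-v)\rho_j^\top+\zeta_jU\Omega$. Its output is uniform on the set in (b).

**Part (d).** Run $\mathrm{Prove}$ on a challenge $([U],[v])$ from Assumption 1. If $v$ is uniform, the output is within $1/p$ of $\mathrm{Tag}(\sigma)$ in total variation. If $v=Uz$, each $c_e$ is uniform in the column space of $U$ and each $\Pi_j$ is a uniform solution. The output then has exactly the law of $\mathrm{Sim}(S(\sigma))$. ∎

## Appendix D. Proof of Lemma 3: Sampling the Source

Membership in $L_n$ is decidable in polynomial time. By Lemma 1(a), the pair $(Y,\tau)$ determines at most one element of $L_n$, so $|L_n|\le2^h\le2^{n^\epsilon}$.

Define
$$\Gamma=(p-1)2^s+2^k,\qquad\theta=2^k/\Gamma.$$
Since $s\ge1$, we have $\theta\le2^k/p\le2^{-2\lambda}$. Repeat the following round until it produces an output.

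- With probability $1-\theta$, choose uniform $\sigma$ and output $(S(\sigma),\mathrm{Tag}(\sigma),T(\sigma))$.
- With probability $\theta$, choose uniform $Y\in\{0,1\}^k$. Search for a matching table by trying all $2^\lambda$ values at each position. If a table $T$ is found, output $(Y,\mathrm{Sim}(Y),T)$.

By Lemma 2(a) and the uniqueness of tables, a round outputs any given element of $L_n$ with a regular tag with probability
$$\frac{1-\theta}{2^s(p-1)Q}=\frac1{\Gamma Q}.$$
By Lemma 2(b), it outputs any given element with a degenerate tag with probability
$$\frac{\theta}{2^kQ}=\frac1{\Gamma Q}.$$
The final output is therefore exactly uniform on $L_n$.

Field elements and the biased coin can be sampled exactly in expected polynomial time by rejection. A round has expected cost $(1+\theta2^\lambda)\,\mathrm{poly}(n)$ and succeeds with probability at least $1-\theta$. Thus $\mu_n$ is a tractable source.

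The first branch alone is within $\theta$ of $\mu_n$ in total variation. By the choice of $c$, a circuit with at most $n^\epsilon$ coins implements that branch to error $2^{-2\lambda}$. This proves item 1 of Theorem 1.

Finally, Lemma 2(d) and then Lemma 1(c) give
$$\mu_n\approx(S(\sigma),\mathrm{Tag}(\sigma),T(\sigma))\approx(S(\sigma),\mathrm{Sim}(S(\sigma)),T(\sigma))\approx\mu_{n,a}.\qquad∎$$

## Appendix E. Proofs of Lemma 4 and Theorem 1

**Proof of Lemma 4.** There is a constant $b$ such that, with $\eta=n^{-b}$,
$$\Pr_{x\sim\mu_n}[Z(x)\ge2^{-\ell}]\ge3\eta$$
for infinitely many $n$. Fix a large such $n$, and let $D,B$ be the circuits of Definition 2.

The efficient test $B(x)\ge2^{-\ell-1}$ accepts $\mu_n$ with probability at least $3\eta-2^{-2n}$. By Lemma 3, it accepts every $\mu_{n,a}$ with probability at least $2\eta$. Using the accuracy of $B$ again,
$$\Pr_{x\sim\mu_{n,a}}[Z(x)\ge2^{-\ell-2}]\ge\eta.$$
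Some $x_a$ in the support of $\mu_{n,a}$ therefore satisfies
$$\nu(x_a)\ge\mathbb E Z(x_a)\ge\eta2^{-\ell-2}.$$
Put $t=\ell+\lceil b\log n\rceil+3$. Since $\ell\le n$ and $D$ has error at most $2^{-2n}$, the circuit $D$ outputs $x_a$ with probability at least $2^{-t}$.

Let $H$ be a uniformly random affine map over $\mathbb F_2$ from $\{0,1\}^{t+1}$ to the coins of $D$. Its values are uniform and pairwise independent. The number of strings $u$ with $D(H(u))=x_a$ has mean at least $2$ and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $1/2$.

There are at most $2^\lambda$ offsets. By a union bound, we can fix $\lambda+1$ affine maps $H_1,\dots,H_{\lambda+1}$ such that every $x_a$ equals $D(H_g(u))$ for some $g$ and $u$.

The record for $a$ consists of $g$, $u$ and a seed $K$ for which the table of $x_a$ satisfies (3). Its length is at most $\ell+n^\epsilon+O(\log n)$. The decoding circuit stores the affine maps, computes $x_a=D(H_g(u))$, reads its table, and outputs $t_i\oplus F_K(i)=w_{a+i}$ for all $i$. Its size is polynomial in $n$. ∎

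**Proof of Theorem 1.** Lemma 3 gives tractability and item 1. Suppose the probability in item 2 is not negligible. Apply Lemma 4 with $\ell=\lceil n^{1-\epsilon}\rceil$, taking $b'\ge2$. Since $\epsilon<1/2$, records have length at most $3n^{1-\epsilon}$ for large $n$.

Set $m=\lceil(b'+1)\log n\rceil$. For large $n$ we have $\omega(m)\le\lambda$ and $2^{m+1}+M<2^\lambda$. The witnesses of all $m$-bit instances are the strings $w_y$ with $2^m\le y<2^{m+1}$, with their padding removed. They are covered by $\lceil2^m/M\rceil\le2^{m+1}/M$ consecutive blocks.

We have $M\ge n/(2\lambda)$ and $\lambda\le n^{\epsilon/2}$. The records of these blocks therefore occupy at most
$$\frac{2^{m+1}}{M}\cdot3n^{1-\epsilon}\le12\cdot2^m\,n^{-\epsilon/2}$$
bits.

Build a circuit that, given an $m$-bit instance, selects the record of its block, decodes the record, and outputs the required witness. A multiplexer selects the record with size linear in the number of stored bits. The remaining operations have size $O(n^{b'})=O(2^m/n)$. The total size is
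$$O(2^m n^{-\epsilon/2})\le2^{(1-\delta)m},\qquad\delta=\frac{\epsilon}{4(b'+1)}.$$
This holds for infinitely many $m$, contradicting Assumption 3.

It remains to bound the loss. Outside an event of negligible probability, $-\log Z\ge n^{1-\epsilon}$. On that event we use $-\log Z\ge-Z$, together with $\mathbb EZ\le1$. Hence
$$\mathbb E[-\log Z]\ge(1-n^{-\omega(1)})\,n^{1-\epsilon}-1\ge n^{1-\epsilon}-2$$
for all large $n$. ∎

## Appendix F. Proof of Proposition 3

The simulator keeps a list of assigned pairs and a list of rejected codewords. It answers $\bot$ to an encoding query outside $L$. To a new element of $L$, it assigns a uniform codeword that appears on neither list. Queries involving an assigned pair are answered from the list. To any other decoding query it answers $\bot$, and it records that codeword as rejected.

Compare this with the random injection. Suppose that every decoding query on an unassigned codeword has so far returned $\bot$. Conditioned on the history, the rest of $\mathrm{Enc}$ is a uniform injection into the codewords on neither list. The next encoding query therefore has the same law in both experiments. The next new decoding query lies in the image of $\mathrm{Enc}$ with probability at most
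$$\frac{2^k}{2^{k+\lambda}-q}\le2^{1-\lambda}.$$
Couple the experiments until this first happens. A union bound over the $q$ queries gives the claim. ∎
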